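\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\mcO}{\mathcal O}
\newcommand{\mcN}{\mathcal N}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf The Sharp Frequency Threshold and Control Accuracy of the Shape Design Approximation for a Weakly Degenerate Parabolic Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
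The shape design approximation of Guo, Yang and Zhong solves a degenerate equation on a domain whose boundary is chosen freely between the distances $1/(k+1)$ and $1/k$ from the degenerate boundary. We determine how much controllability survives the worst choice. We treat $\partial_t-\Div(w\nabla)$ with Dirichlet conditions and interior control on a smooth bounded domain in dimension $N\ge2$, where $w=\dist(\cdot,\partial\Om)^\al$ near the boundary and $0\le\al<1$. Let $\mu$ be the first Dirichlet eigenvalue of the thin shell that contains the free boundary. For every $\theta<1$, a spectral inequality holds up to the eigenvalue $\theta\mu$, uniformly over all choices and without any regularity of the free boundary. No uniform inequality holds above $\mu$, and the cost of exact null control is unbounded over the choices. For controls of a fixed, sufficiently large norm, the worst-case error at time $T$ is $\exp(-(\pi^2+o(1))Tk^{4-\al})$.
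\end{abstract}

\section{Introduction}

Elliptic operators that degenerate like a Muckenhoupt weight have a well developed theory \cite{FKS}. The controllability of degenerate parabolic equations has mostly been studied through Carleman estimates \cite{ACF,CMV}, whose proofs need regularity of the solution near the degenerate set. Guo, Yang and Zhong \cite{GYZ} avoid this need by removing a neighbourhood of that set, proving an estimate on the smaller domain, and passing to the limit. They call this the shape design approximation.

Throughout, $\Om\subset\R^N$ $(N\ge2)$ is a bounded connected open set with $C^\infty$ boundary $\Gamma$, and
\[
d=\dist(\cdot,\Gamma),\qquad \mcO_r=\{x\in\Om\colon d(x)>r\}.
\]
We fix a nonempty open set $\om$ with $\overline\om\subset\Om$, and a weight satisfying
\begin{equation}\label{w}
w\in C^\infty(\Om),\qquad w>0\text{ in }\Om,\qquad w=d^\al\text{ near }\Gamma,\qquad 0\le\al<1.
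\end{equation}
This includes every positive power of $d$ in the class $A_{1+2/N}$ of \cite{GYZ}, for which $\al<2/N$. For $0\le r<R$, an \emph{$(r,R)$-design} is any open set $D$ with $\mcO_R\subset D\subset\mcO_r$. On a design we consider
\begin{equation}\label{E}
\begin{cases}
\partial_t\vp-\Div(w\nabla\vp)=\mathbf 1_\om f&\text{in }D\times(0,T),\\
\vp=0&\text{on }\partial D\times(0,T),\\
\vp(0)=\vp_0&\text{in }D.
\end{cases}
\end{equation}
The choice $D=\Om$ gives the degenerate equation itself. The error left by controls of norm at most $\Lambda$, and the null control cost, are
\[
\mathcal R(D,T,\Lambda)=\sup_{\|\vp_0\|\le1}\ \inf_{\|f\|\le\Lambda}\|\vp(T)\|,\qquad
\mathcal C(D,T)=\inf\{\Lambda\colon\mathcal R(D,T,\Lambda)=0\}.
\]
Unmarked norms are $L^2$ norms.

The $k$-th domain in \cite[Section 3]{GYZ} is an arbitrary member of the class $\mathcal D_k$ of connected $(\frac1{k+1},\frac1k)$-designs with $C^2$ boundary. The solutions converge whichever members are chosen. The uniform Carleman estimate of \cite{GYZ} is proved for $N=1$, where a design is an interval. For $N\ge2$ the boundary of a design may oscillate, fold and form cavities. We therefore ask: \emph{how much controllability is uniform over all admissible designs?}

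The answer is governed by the first Dirichlet eigenvalue $\mu=\mu(r,R)$ of $-\Div(w\nabla)$ in the shell $\{r<d<R\}$. Let $E_\la(D)$ be the span of the Dirichlet eigenfunctions in $D$ with eigenvalues at most $\la$. Under \eqref{w} we prove the following.
\begin{enumerate}
\item[(a)] For each $\theta<1$, all $(r,R)$-designs with $R$ small satisfy
\[
\|u\|\le Ce^{C\la^{1/(2-\al)}}\|u\|_{L^2(\om)},\qquad u\in E_\la(D),\quad\la\le\theta\mu,
\]
with the same constant $C$ (Theorem \ref{T-spec}).
\item[(b)] For $\la>\mu$ no uniform inequality holds, even among smooth connected designs. Moreover $\sup_{D\in\mathcal D_k}\mathcal C(D,T)=\infty$ for each large $k$ (Theorem \ref{T-sharp}).
\item[(c)] The cost $\mathcal C(\Om,\cdot)$ is finite, and for $T>0$ and $\Lambda>\mathcal C(\Om,(1-\frac2\pi)T)$,
\begin{equation}\label{main}
\lim_{k\to\infty}\frac1{k^{4-\al}}\log\sup_{D\in\mathcal D_k}\mathcal R(D,T,\Lambda)=-\pi^2T
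\end{equation}
(Theorem \ref{T-rate}). The upper bound comes from controls that converge strongly to a null control of the degenerate equation (Theorem \ref{T-approx}).
\end{enumerate}
For the Laplacian, the threshold in (a) and (b) is asymptotically $\sqrt\la\,(R-r)=\pi$. Thus arbitrary roughness is harmless as long as it is thinner than half a wavelength.

Shape design has been applied to parabolic equations in higher dimension in \cite{YZ,YG,YGSZ}, each time along a particular regular family of domains. On a fixed domain, null controllability for $\Div(x_2^\al\nabla)$ on a square, $0<\al<1$, is proved in \cite{YGZ} by separation of variables, and spectral inequalities for boundary-degenerate operators are the subject of \cite{Sharp}. Our contribution is the uniformity in $D$ and its exact range, rather than the case $D=\Om$. For the Laplacian, the spectral inequality comes from \cite{LR,JL}, and was extended to Lipschitz, locally star-shaped domains in \cite{AEWZ}. Those constants depend on the regularity of the boundary, so they do not give (a). As far as we know, (a) and (c) are new for $w=1$ as well.

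Two analogies from other settings should be mentioned. Partial spectral inequalities and exponentially small final errors occur for discretized equations \cite{BHL}. A smallness condition on wave number times roughness height, with no regularity of the surface, occurs in scattering theory \cite{CM}.

The proof of (a) never integrates by parts on $\partial D$. We work inside a smooth level set of $d$, and use the region outside it only through energy identities and one inequality for quadratic forms. On that level set, the terms we cannot estimate are cancelled by adding two Carleman identities. Fursikov and Imanuvilov \cite{FI} used this device, with opposite slopes, for Neumann and Robin conditions. Here the two slopes have different sizes. This leaves a positive trace term, which is what allows us to reach $\mu$.

Section \ref{S2} introduces the solution spaces and the inequality in the boundary layer. Section \ref{S3} contains the Carleman estimate. We prove (a) and (b) in Section \ref{S4}, and (c) in Section \ref{S5}. Section \ref{S6} records what remains open.

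\section{Solution spaces}\label{S2}

Fix $\rho\in(0,\frac12]$ so small that $\om\subset\mcO_{2\rho}$, that $w=d^\al$ on $\{d\le2\rho\}$, and that normal coordinates $(y,\sigma)\in[0,2\rho]\times\Gamma$, with $y=d(x)$, are valid there. Then $dx=J\,dy\,d\sigma$, where $J$ is smooth and positive and $J(0,\cdot)=1$. The sets $\mcO_r$, $r\le\rho$, are connected.

\subsection{The operator on a design}

For open $D\subset\Om$, let $H_0^1(D;w)$ be the completion of $C_0^\infty(D)$ in the norm $(\int w|\nabla v|^2)^{1/2}$. Functions on $D$ are extended by zero. The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
|v(y)-v(0)|^2\le\frac{\ell^{1-\al}}{1-\al}\int_0^\ell s^\al|v'(s)|^2\,ds,\qquad0\le y\le\ell.
\end{equation}
Hence $\int_{\{d<\ell\}}v^2\le C\ell^{2-\al}\int w|\nabla v|^2$ on $H_0^1(\Om;w)$. Together with the Poincar\'e and Rellich theorems in $\mcO_{\ell/2}$, this shows that $H_0^1(\Om;w)$ embeds compactly in $L^2(\Om)$.

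Let $L_D$ be the self-adjoint operator on $L^2(D)$ defined by the form $\int w|\nabla v|^2$ on $H_0^1(D;w)$. It has compact resolvent, and $L_D\ge c>0$ with $c$ independent of $D$. Its eigenfunctions are smooth in $D$. Solutions of \eqref{E} are given by Duhamel's formula. We regard functions of $L_D$ as operators on $L^2(\Om)$ that vanish on $L^2(\Om\setminus D)$.

The following lemma is standard; compare \cite{Mosco} and \cite[Theorem 3.1]{GYZ}.

\begin{lemma}\label{L-conv}
Let $D_n,D\subset\Om$ be open. Assume that
\begin{enumerate}
\item[(i)] each $v\in C_0^\infty(D)$ belongs to $C_0^\infty(D_n)$ for large $n$;
\item[(ii)] weak limit points in $H_0^1(\Om;w)$ of bounded sequences $v_n\in H_0^1(D_n;w)$ belong to $H_0^1(D;w)$.
\end{enumerate}
Then $\Psi(L_{D_n})\to\Psi(L_D)$ in operator norm for every $\Psi\in C[0,\infty)$ vanishing at infinity.
\end{lemma}

\begin{proof}
If $g_n\rightharpoonup g$ in $L^2(\Om)$, then $L_{D_n}^{-1}g_n$ is bounded in $H_0^1(\Om;w)$. By (i) and (ii), its only weak limit point is $L_D^{-1}g$. The compact embedding makes the convergence strong in $L^2(\Om)$. As $L_D^{-1}$ is compact, it follows that $L_{D_n}^{-1}\to L_D^{-1}$ in norm. Now apply the continuous function $x\mapsto\Psi(1/x)$, with value $0$ at $0$.
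\end{proof}

\subsection{The boundary layer}

Let $\mu_1(r,\ell)$ be the first Dirichlet eigenvalue of $-\partial_y(y^\al\partial_y)$ on $(r,\ell)$. This Sturm--Liouville problem is regular, since $y^{-\al}$ is integrable, and $\mu_1$ is continuous and decreasing in $\ell$. By \eqref{CS} and comparison with constant coefficients,
\begin{equation}\label{mu1}
\max\Big\{(1-\al)\ell^{\al-2},\frac{\pi^2r^\al}{(\ell-r)^2}\Big\}\le\mu_1(r,\ell)\le\frac{\pi^2\ell^\al}{(\ell-r)^2}.
\end{equation}
In the Rayleigh quotient of the shell, we may drop the tangential gradient for a lower bound and test with functions of $d$ for an upper bound. Since $J=1+O(R)$, this gives
\begin{equation}\label{mu}
\mu(r,R)=(1+O(R))\,\mu_1(r,R),\qquad\mu\Big(\frac1{k+1},\frac1k\Big)=(\pi^2+o(1))\,k^{4-\al}.
\end{equation}

\begin{lemma}\label{L-layer}
For $\theta\in(0,1)$ there are $\e\in(0,1)$, $R_1>0$ and $\la_1\ge1$ with the following property. Let $0\le r<R\le R_1$, $\la_1\le\la\le\theta\mu(r,R)$ and $\tau=\la^{1/(2-\al)}$. Then there is $\ell\in(R,\rho/8]$ such that $\tau\ell\ge\e$ and
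\begin{equation}\label{layer}
(1+2\e)\la\int_{\{d<\ell\}}v^2\le\int_{\{d<\ell\}}w|\nabla v|^2+\frac\tau\e\int_{\{d=\ell\}}wv^2
\qquad\text{for all }v\in H_0^1(\mcO_r;w).
\end{equation}
\end{lemma}

\begin{proof}
Put $\gamma=\theta^{-1/5}>1$. Choose $\ell_0\le\rho/8$ so that $\max J\le\gamma\min J$ on $\{d\le\ell_0\}$, and set $R_1=\ell_0/2$, $\la_1=4\pi^2\ell_0^{-2}$. Then $\mu_1(r,R)\ge\mu(r,R)/\gamma\ge\gamma^4\la$, while $\mu_1(r,\ell_0)\le\la$. So there is $\ell\in(R,\ell_0)$ with $\mu_1(r,\ell)=\gamma^3\la$. By \eqref{mu1},
\[
\tau\ell\ge c>0,\qquad\la(\ell-r)\le\pi\sqrt\la\,\ell^{\al/2}=\pi\tau\ell^\al(\tau\ell)^{-\al/2}\le C\tau\ell^\al.
\]
It suffices to consider $v\in C_0^\infty(\mcO_r)$. On each normal segment $r\le y\le\ell$, write
\[
v=v_0+v(\ell)H,\qquad H(y)=\frac{y^{1-\al}-r^{1-\al}}{\ell^{1-\al}-r^{1-\al}}\in[0,1].
\]
The function $v_0$ vanishes at both ends and $y^\al H'$ is constant. Therefore
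$\int y^\al v'^2\ge\int y^\al v_0'^2\ge\gamma^3\la\int v_0^2$. Also $\int v^2\le\gamma\int v_0^2+C(\ell-r)v(\ell)^2$. Hence
\[
\gamma^2\la\int_r^\ell v^2\le\int_r^\ell y^\al v'^2+C\tau\ell^\al v(\ell)^2.
\]
Integrate over $\Gamma$. Inserting $J$ costs one factor $\gamma$, and \eqref{layer} follows for small $\e$.
\end{proof}

\section{Carleman estimate on an arbitrary design}\label{S3}

In this section $\theta,\e,r,R,\la,\tau,\ell$ are as in Lemma \ref{L-layer}, and $D$ is any $(r,R)$-design. Constants $C$ depend only on $\Om,w,\om,\theta$. They do not depend on the parameter $M\ge1$ below until it is fixed. We write $\mcN=\{d<\ell\}$ and $\Sigma=\{d=\ell\}$. For real $u_0\in E_\la(D)$, the function
\[
u(t)=e^{-tL_D}u_0
\]
is defined for all $t\in\R$, and is smooth near $\overline{\mcO_\ell}$.

Put $m=y^\al J$. In normal coordinates,
\begin{equation}\label{Liou}
-m^{1/2}y^{-\al}\Div\big(w\nabla(m^{-1/2}U)\big)=-U_{yy}-\Div_\Gamma(B\nabla_\Gamma U)+VU.
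\end{equation}
Here $B(y,\sigma)$ is smooth, symmetric and positive definite, and
$V=m^{-1/2}(\partial_y^2+\Div_\Gamma B\nabla_\Gamma)m^{1/2}$. Thus, for a constant $K\ge1$,
\begin{equation}\label{BV}
-KB\le B_y\le KB,\qquad|V|+y|V_y|\le Cy^{-2}.
\end{equation}

We first define the weights in space. Let $p=3/(1-\al)$ and $\delta=1-\al-1/p>0$. On $[\ell,\rho]$ set
\[
\beta(y)=K+\tau^{-1}y^{-2}+\al\tau^{-\al}y^{-1-\al}+y^{\delta-1}.
\]
Since $\tau\ell\ge\e$,
\begin{equation}\label{beta}
\int_\ell^\rho\beta\le C,\qquad\beta\le\frac Cy\le C\tau,\qquad y|\beta'|+y^2|\beta''|\le C\beta,\qquad y^{-2}\le\tau\beta.
\end{equation}
Define
\[
a_1=M\tau\exp\Big(\int_\ell^y\beta\Big),\qquad a_2=-\frac{M\tau}2\Big(\frac\ell y\Big)^\al,\qquad\eta_j=\int_\ell^ya_j.
\]
Then $\bar a:=a_1(\rho)\le CM\tau$. The convexity of $\eta_1$ is matched to the variation of the potential, an idea familiar from resolvent estimates such as \cite{DS}.

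The weights in time are
\[
\psi_0=(1+\e)\frac\la\tau\Big(\sqrt{\tau^2t^2+\e^2/16}-\frac\e4\Big),\qquad
Y=(\tau|t|-2)_+^p,\qquad\psi=\psi_0+2\bar aY.
\]
They are of class $C^2$, and
\begin{equation}\label{psi0}
|\psi_0'|\le(1+\e)\la,\qquad0\le\psi_0''\le C\la\tau,\qquad
\psi_0\ge\la|t|+\frac\e2\tau^{1-\al}\ \text{ if }\tau|t|\ge1.
\end{equation}
We extend $\eta_1$ by zero to $\mcN$ and put $\xi=\eta_1-\psi$.

Finally, take $\chi\in C^\infty(\R;[0,1])$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and set
\[
\zeta=\chi\Big(\frac{2y}\rho\Big)\Big[1-\big(1-\chi(\tau|t|)\big)\chi\Big(\frac{y-\ell}{Y(t)+\tau^{-1}}\Big)\Big].
\]
This cutoff has three properties:
\begin{enumerate}
\item[i)] $\zeta=\chi(\tau|t|)$ near $\overline{\mcN}$, and $\zeta=1$ when $\tau|t|\le1$ and $y\le\rho/2$;
\item[ii)] on $\supp\zeta$ we have $Y(t)\le y\le\rho$, and hence $\tau|t|\le3$;
\item[iii)] the derivatives of $\zeta$ vanish outside $X_1\cup X_2$, where
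\[
X_1=\{\rho/2\le y\le\rho\},\qquad X_2=\{\tau|t|\ge1,\ y-\ell\le2Y+2/\tau\}.
\]
\end{enumerate}
Let
\[
g=\zeta_tu-2w\nabla\zeta\cdot\nabla u-u\Div(w\nabla\zeta),\qquad z=e^{-\psi}\zeta u,\qquad G=e^{-\psi}g.
\]
Then $z_t+\psi'z-\Div(w\nabla z)=G$ in $D\times\R$. By \eqref{Liou}, the function $U=m^{1/2}z$ satisfies, for $\ell\le y\le\rho$,
\[
y^{-\al}U_t-U_{yy}-\Div_\Gamma(B\nabla_\Gamma U)+WU=F,\qquad W=V+y^{-\al}\psi',\quad F=m^{1/2}y^{-\al}G.
\]
By ii) and $1-1/p=\al+\delta$, on $\supp\zeta$ we have
\[
|\psi'|\le2\tau^{2-\al}+CM\tau^2y^{\al+\delta},\qquad|\psi''|\le C\tau^{3-\al}+CM\tau^3y^{2\al+2\delta-1}.
\]
Using \eqref{BV}, $\tau y\ge\e$ and $y^{-\al}\le y^{\delta-1}$, we obtain on $\supp\zeta\cap\{y\ge\ell\}$
\begin{equation}\label{W}
|W|\le CM\tau^2,\qquad|W_y|\le CM\tau^2\beta,\qquad|W_t|\le CM\tau^3y^\al\beta.
\end{equation}

Fix $j\in\{1,2\}$ and omit the index. Put
\[
v=e^\eta U,\qquad h=y^\al a,\qquad b=h'+K|h|,\qquad q(v)=B\nabla_\Gamma v\cdot\nabla_\Gamma v,
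\]
\[
P_1v=v_t+2hv_y+bv,\qquad P_2v=-v_{yy}-\Div_\Gamma(B\nabla_\Gamma v)+(W-a^2)v.
\]
The equation for $U$ becomes
\begin{equation}\label{split}
y^{-\al}P_1v+P_2v=e^\eta F+\big(\al a/y+K|a|\big)v.
\end{equation}
Below, an unmarked $\iint$ is taken over $\R\times(\ell,\rho)\times\Gamma$ with measure $dt\,dy\,d\sigma$, and $\int_{y=\ell}$ is taken over $\R\times\Gamma$ with measure $dt\,d\sigma$. The function $v$ has compact support in $t$ and vanishes to infinite order at $y=\rho$. We compute $\iint P_1v\,P_2v$ in three steps.

\smallskip
\emph{Step 1: the multiplier $v_t$.} Since $a$ and $B$ do not depend on $t$,
\[
\iint v_tP_2v=\int_{y=\ell}v_tv_y-\frac12\iint W_tv^2.
\]

\emph{Step 2: the multiplier $2hv_y$.} Integrating by parts in $\sigma$ and then in $y$,
\begin{align*}
\iint2hv_yP_2v={}&\int_{y=\ell}h\big[v_y^2-q(v)-(W-a^2)v^2\big]+\iint h'\big[v_y^2-q(v)-(W-a^2)v^2\big]\\
&-\iint h\big[B_y\nabla_\Gamma v\cdot\nabla_\Gamma v+(W_y-2aa')v^2\big].
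\end{align*}

\emph{Step 3: the multiplier $bv$.} We have
\[
\iint bvP_2v=\int_{y=\ell}\Big[bvv_y-\frac{b'}2v^2\Big]+\iint b\big[v_y^2+q(v)+(W-a^2)v^2\big]-\frac12\iint b''v^2.
\]

At $y=\ell$ we have $v=U$ and $v_y=U_y+aU$. The sum of the three identities is therefore
\begin{equation}\label{ident}
\begin{split}
\iint P_1v\,P_2v=\mathcal B&+\iint\Big[(2h'+K|h|)v_y^2+K|h|q(v)-hB_y\nabla_\Gamma v\cdot\nabla_\Gamma v\Big]\\
&+\iint\Big[2haa'-K|h|a^2-hW_y+K|h|W-\frac{W_t+b''}2\Big]v^2,
\end{split}
\end{equation}
where
\begin{equation}\label{bdry}
\mathcal B=\int_{y=\ell}\Big[U_tU_y+h\big(U_y^2-q(U)-WU^2\big)+(2ha+b)UU_y+\Big(2ha^2+ab-\frac{b'}2\Big)U^2\Big].
\end{equation}

\subsection{Estimation}

\emph{Step 1: interior terms.} We have $h_1'\ge0$ and $h_2'=0$. By \eqref{BV}, the gradient terms in \eqref{ident} are nonnegative for both weights. By \eqref{beta},
\begin{equation}\label{b}
|b_j|+y|b_j'|+y^2|b_j''|\le Ch_1/y.
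\end{equation}
From \eqref{beta}, \eqref{W} and \eqref{b},
\[
|hW_y|+K|hW|+|W_t|+|b''|+y^\al(\al/y+K)^2a^2\le CM^2\tau^3y^\al\beta.
\]
Apply $P_1v\,P_2v\le\frac14y^\al(y^{-\al}P_1v+P_2v)^2$ and \eqref{split}. We get
\[
\mathcal B_j+\iint\big[2h_ja_ja_j'-K|h_j|a_j^2-CM^2\tau^3y^\al\beta\big]v_j^2\le\iint y^\al e^{2\eta_j}F^2.
\]
For $j=1$, the first two terms in the bracket add up to at least $y^\al a_1^3\beta$, because $a_1'=\beta a_1$ and $\beta\ge K$. For $j=2$, they add up to at least $-\frac18y^\al a_1^3\beta$, because $h_2a_2a_2'\ge0$ and $|a_2|\le a_1/2$. Since $\eta_2\le\eta_1$ and $a_1\ge M\tau$, for large $M$ we obtain
\begin{equation}\label{int}
\mathcal B_1+2\mathcal B_2+\frac12\iint y^\al a_1^3\beta\,v_1^2\le3\iint y^\al e^{2\eta_1}F^2.
\end{equation}

\emph{Step 2: cancellation on $\Sigma$.} We have $h_1(\ell)+2h_2(\ell)=0$. Hence the terms with $U_y^2$ and $q(U)$ in \eqref{bdry} cancel, and
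\[
\mathcal B_1+2\mathcal B_2=\int_{y=\ell}\big[3U_tU_y+c_1UU_y+c_2U^2\big].
\]
Here $c_1,c_2$ are numbers. By \eqref{b} and $1/\ell\le C\tau$,
\[
c_1=\big(3+O(M^{-1})\big)\ell^\al M^2\tau^2,\qquad c_2=\big(\tfrac32+O(M^{-1})\big)\ell^\al M^3\tau^3.
\]
Let $I=\int_{y=\ell}U^2=\iint_{\Sigma\times\R}wz^2$. Since $U_y=m^{1/2}(z_y+\frac{m_y}{2m}z)$ and $|m_y/m|\le C\tau$,
\[
\int_{y=\ell}UU_y\ge\iint_{\Sigma\times\R}wzz_y-C\tau I,\qquad
\int_{y=\ell}U_tU_y=\iint_{\Sigma\times\R}wz_tz_y.
\]

\emph{Step 3: the layer.} Let $\phi\in E_\la(D)$ and $\tilde\phi\in H_0^1(D;w)$. Subtract Green's formula on the smooth domain $\mcO_\ell$ from the identity that defines $L_D$. This gives
\[
\int_\Sigma w\phi_y\tilde\phi=\int_{\mcN}\big[w\nabla\phi\cdot\nabla\tilde\phi-(L_D\phi)\tilde\phi\big],
\]
with no assumption on $\partial D$. By i), $z(t)$ and $z_t(t)$ agree near $\overline{\mcN}$ with elements of $E_\la(D)$, and $\psi=\psi_0$ on their supports there. Take $\tilde\phi=z$ and use \eqref{layer} and \eqref{psi0}:
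\[
\iint_{\Sigma\times\R}wzz_y=\iint_{\mcN\times\R}\big[w|\nabla z|^2+\psi_0'z^2-Gz\big]
\ge\iint_{\mcN\times\R}\Big[\frac{\e\la}2z^2-\frac C\la G^2\Big]-\frac\tau\e I.
\]
Take $\tilde\phi=z_t$ and use $\psi_0''\le C\la\tau\le C\la^2$:
\[
\iint_{\Sigma\times\R}wz_tz_y=\iint_{\mcN\times\R}\Big[z_t^2-\frac{\psi_0''}2z^2-Gz_t\Big]
\ge-\iint_{\mcN\times\R}\big[C\la^2z^2+G^2\big].
\]
Consequently
\[
\mathcal B_1+2\mathcal B_2\ge\Big(\frac{c_1\e\la}2-C\la^2\Big)\iint_{\mcN\times\R}z^2+(c_2-Cc_1\tau)I-C\Big(1+\frac{c_1}\la\Big)\iint_{\mcN\times\R}G^2.
\]
For large $M$ we have $\e M^2\la\le c_1\le4M^2\tau^2$ and $c_2\ge M\tau c_1/4$. We now fix $M$, depending only on $\Om,w,\om,\theta$, so large that \eqref{int} holds and
\begin{equation}\label{lay}
\mathcal B_1+2\mathcal B_2\ge\la^2\iint_{\mcN\times\R}z^2-C\tau^\al\iint_{\mcN\times\R}G^2.
\end{equation}
In \eqref{int} we have $v_1^2\,dy\,d\sigma=y^\al e^{2\eta_1}z^2\,dx$ and $y^\al F^2\,dy\,d\sigma=G^2\,dx$. Moreover $y^{2\al}a_1^3\beta\ge\e^2\tau^{3-2\al}\ge\e^2\tau^\al$ and $\la^2\ge\tau^\al$. Inserting \eqref{lay} in \eqref{int} and dividing by $\tau^\al$ proves the following estimate.

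\begin{theorem}\label{T-Carl}
Let $\theta,r,R,\la$ be as in Lemma \ref{L-layer}. There is $C=C(\Om,w,\om,\theta)$ such that, for every $(r,R)$-design $D$ and every $u_0\in E_\la(D)$,
\[
\iint_{\Om\times\R}e^{2\xi}\zeta^2u^2\,dx\,dt\le C\iint_{\Om\times\R}e^{2\xi}g^2\,dx\,dt.
\]
\end{theorem}

\section{Spectral inequality}\label{S4}

\subsection{Below the threshold}

Put $\mathcal X=H^1(\mcO_{\rho/2})$. We use the Lebeau--Robbiano interpolation inequality away from $\Gamma$ (\cite{LR,JL}; see also \cite{LL}), combined with interior elliptic regularity.

\begin{lemma}\label{L-int}
There are $C>0$ and $\vartheta\in(0,1)$ such that every smooth solution of $Z_{ss}+\Div(w\nabla Z)=0$ in $(-2,2)\times\mcO_{\rho/4}$ with $Z(0)=0$ satisfies
\[
\sup_{-1\le s\le1}\|Z(s)\|_{\mathcal X}\le C\|Z\|_{H^1((-2,2)\times\mcO_{\rho/4})}^{1-\vartheta}\|Z_s(0)\|_{L^2(\om)}^\vartheta.
\]
\end{lemma}

\begin{theorem}\label{T-spec}
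Assume \eqref{w} and let $\theta\in(0,1)$. There are $C,R_0>0$, depending only on $\Om,w,\om,\theta$, such that for $0\le r<R\le R_0$ and every $(r,R)$-design $D$,
\begin{equation}\label{spec}
\|u_0\|_{L^2(D)}\le Ce^{C\la^{1/(2-\al)}}\|u_0\|_{L^2(\om)},\qquad u_0\in E_\la(D),\quad0<\la\le\theta\mu(r,R).
\end{equation}
\end{theorem}

\begin{proof}
It suffices to treat $\la\ge\la_2$, for a large constant $\la_2\ge\la_1$. Indeed, by \eqref{mu1} and \eqref{mu} we can then choose $R_0\le R_1$ so that $\theta\mu(r,R)\ge\la_2$, and $E_\la\subset E_{\la_2}$ for smaller $\la$. Let $\|u_0\|=1$ and keep the notation of Section \ref{S3}.

\emph{Step 1: from the layer to the interior.} Put $A=\sup_{|t|\le3/\tau}\|u(t)\|_{\mathcal X}$. The spectral theorem gives
\[
\|u(t)\|\ge e^{-\la|t|},\qquad\|u(t)\|+\|w^{1/2}\nabla u(t)\|\le2\sqrt\la\,e^{\la|t|}.
\]
For $|t|\le1/\la$ and $y\le\rho/2$ we have $\zeta=1$ and $\xi\ge-2$. So the left side in Theorem \ref{T-Carl} is at least $2e^{-4}\la^{-1}(e^{-2}-A^2)$.

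On the right side, $|g|\le C\tau^2(|u|+w^{1/2}|\nabla u|)$, and $g$ is supported in $(X_1\cup X_2)\cap\{\tau|t|\le3\}$. On $X_1$ we have $\xi\le C\tau$. On $X_2$ we have $\eta_1\le2\bar aY+C$, so \eqref{psi0} gives $\xi\le C-\la|t|-\frac\e2\tau^{1-\al}$. Therefore
\[
\la^{-1}\le e^{C\tau}A^2+C\tau^5e^{-\e\tau^{1-\al}}.
\]
Since $\al<1$, the last term is absorbed when $\la_2$ is large. Thus
\begin{equation}\label{A}
A\ge e^{-C_1\tau}.
\end{equation}

\emph{Step 2: powers of $L_D$.} Put $\kappa=\|u_0\|_{L^2(\om)}\le1$ and
\[
Z(s)=\frac{\sinh(s\sqrt{L_D})}{\sqrt{L_D}}\,u_0=\sum_{n\ge0}\frac{s^{2n+1}}{(2n+1)!}L_D^nu_0.
\]
This is an entire function with values in $\mathcal X$. Since $\sqrt\la\le\tau$, its norm is at most $e^{C\tau}$ in the disc $|s|\le3$. By Lemma \ref{L-int}, its norm is at most $e^{C\tau}\kappa^\vartheta$ on $[-1,1]$. Apply the two-constants theorem to $\log\|Z(s)\|_{\mathcal X}$ in the disc slit along $[-1,1]$. It gives the bound $e^{C\tau}\kappa^{\vartheta'}$ on the circle $|s|=1$, with a fixed $\vartheta'>0$. Cauchy's inequalities and the spectral theorem yield, respectively,
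\begin{equation}\label{pow}
\|L_D^nu_0\|_{\mathcal X}\le(2n+1)!\,e^{C\tau}\kappa^{\vartheta'},\qquad\|L_D^nu_0\|_{\mathcal X}\le C\la^{n+1}.
\end{equation}

\emph{Step 3: conclusion.} For $|t|\le3/\tau$ we have $\la|t|\le3\tau$. Split the series $u(t)=\sum(-t)^nL_D^nu_0/n!$ at $n_0=\lceil C_2\tau\rceil$. By the second bound in \eqref{pow}, the terms with $n>n_0$ contribute at most $C\la e^{3e\tau-n_0}$. This is at most $\frac12e^{-C_1\tau}$ for a suitable constant $C_2\ge1$. Since $(2n+1)!/n!\le(2n+1)^{n+1}$, the other terms contribute at most
\[
(n_0+1)(2n_0+1)\Big(\frac{3(2n_0+1)}\tau\Big)^{n_0}e^{C\tau}\kappa^{\vartheta'}\le e^{C_3\tau}\kappa^{\vartheta'}.
\]
Comparison with \eqref{A} gives $\kappa\ge e^{-C\tau}$, which is \eqref{spec}.
\end{proof}

\begin{remark}\label{R-level}
For $0\le r<R_0$, the set $\mcO_r$ is an $(r,R)$-design for every $R>r$, and $\mu(r,R)\to\infty$ as $R\downarrow r$. So \eqref{spec} holds for all $\la$ on these sets, including $\Om=\mcO_0$, with one constant.
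\end{remark}

\begin{remark}
The exponent $1/(2-\al)$ cannot be lowered in general. For $\al=0$ see \cite{JL}. For $\al>0$, let $\Om$ be the unit ball and $w$ radial. Let $e_n$ be the lowest eigenfunction whose angular part is a given spherical harmonic of degree $n$. A test function supported in $\{1/n<d<2/n\}$ shows that its eigenvalue $\la_n$ is at most $Cn^{2-\al}$. For $v=e^{nd/2}e_n$, Agmon's identity gives
\[
n^2\int wv^2\le\int w|\nabla v|^2=\int\Big(\la_n+\frac{n^2}4w\Big)v^2.
\]
Hence half of the mass of $v$ lies in $\{d\le C/n\}$. It follows that $\|v\|\le C\|e_n\|$, and so $\|e_n\|_{L^2(\om)}\le Ce^{-cn}\|e_n\|$.
\end{remark}

\subsection{Above the threshold}

We turn the whole shell into an almost closed resonator, in the classical manner of \cite{Beale}.

\begin{theorem}\label{T-sharp}
Assume \eqref{w}. Let $0\le r<R\le\rho$ and $\mu=\mu(r,R)$. There are connected $(r,R)$-designs $D_n$ with $C^\infty$ boundary such that:
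\begin{enumerate}
\item[(i)] for every $\la>\mu$ there are $u_n\in E_\la(D_n)$ with $\|u_n\|\to1$ and $\|u_n\|_{L^2(\om)}\to0$;
\item[(ii)] $\liminf_n\mathcal R(D_n,T,\Lambda)\ge e^{-\mu T}$ for all $T,\Lambda>0$. In particular, $\mathcal C(D_n,T)\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose one point $\sigma_i$ on each component of $\Gamma$. Take $\pi_n\in C^\infty(\Gamma;[-1,1])$ that has $0$ as a regular value, is negative at the $\sigma_i$, and is positive outside their $1/n$-neighbourhoods. For $n>2/(R-r)$, put
\[
D_n=\mcO_r\setminus\big\{(y,\sigma)\colon n^2(y-R+1/n)^2\le\pi_n(\sigma)\big\}.
\]
The removed wall has smooth boundary and lies in $\{R-2/n\le d\le R\}$, so $D_n$ is a smooth design. Each point of $D_n$ near the wall is joined along its normal to $\mcO_R$ or to $\{r<d<R-2/n\}$. The normals at the $\sigma_i$ join all components of the latter set to $\mcO_R$. Thus $D_n$ is connected.

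Let $D=\mcO_r\setminus\{d=R\}$. Condition (i) of Lemma \ref{L-conv} is clear. If $v_n\in H_0^1(D_n;w)$ is bounded, then $v_n(R-1/n,\cdot)=0$ on $\{\pi_n>0\}$, and hence
\[
\int_{\{\pi_n>0\}}|v_n(R,\sigma)|^2\,d\sigma\le C/n.
\]
Since $N\ge2$, the measure of $\{\pi_n\le0\}$ tends to zero. So every weak limit point has zero trace on $\{d=R\}$, and condition (ii) of the lemma holds.

Let $\phi$ be a normalized first eigenfunction of the shell. Then $L_D\phi=\mu\phi$ and $\phi=0$ on $\om$. For (i), take $u_n=\Psi(L_{D_n})\phi$, where $\Psi$ is continuous, $\Psi(\mu)=1$ and $\Psi=0$ on $[\la,\infty)$. Lemma \ref{L-conv} gives $u_n\to\phi$. For (ii), take $\vp_0=\mathbf 1_{D_n}\phi$. By the same lemma, uniformly for $\|f\|\le\Lambda$,
\[
(\vp(T),\phi)=(e^{-TL_{D_n}}\phi,\phi)+\int_0^T\big(f(t),e^{-(T-t)L_{D_n}}\phi\big)_{L^2(\om)}dt\longrightarrow e^{-\mu T}.\qedhere
\]
\end{proof}

\section{Application to the control problem}\label{S5}

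\subsection{Uniform controls}

We recall the abstract Lebeau--Robbiano theorem; see \cite{Miller} and \cite[Theorem 2.8]{NTTV}.

\begin{lemma}\label{L-LR}
Let $\mathsf A\ge0$ be self-adjoint, $\|\mathsf B\|\le1$ and $0<\gamma<1$. Suppose that $\|u\|\le C_0e^{C_0\la^\gamma}\|\mathsf B^*u\|$ for all $\la>0$ and all $u$ in the range of $\mathbf 1_{[0,\la]}(\mathsf A)$. Then $\vp'+\mathsf A\vp=\mathsf Bf$ is null controllable in every time $T>0$, with cost at most $C\exp(CT^{-\gamma/(1-\gamma)})$, where $C=C(C_0,\gamma)$.
\end{lemma}

By Remark \ref{R-level}, it follows that $\mathcal C(\Om,T)<\infty$ for all $T>0$.

\begin{theorem}\label{T-control}
Assume \eqref{w} and let $\theta\in(0,1)$. There are $C,R_0>0$ such that the following holds for every $(r,R)$-design with $R\le R_0$, every $T>0$ and every $\vp_0$. Write $\mu=\mu(r,R)$ and $C_T=C\exp(CT^{-1/(1-\al)})$.
\begin{enumerate}
\item[(i)] Some control with $\|f\|\le C_T\|\vp_0\|$ gives $\vp(T)\perp E_{\theta\mu}(D)$.
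\item[(ii)] Some control with $\|f\|\le C_T\|\vp_0\|$ gives $\|\vp(T)\|\le C_Te^{-\theta\mu T}\|\vp_0\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Project \eqref{E} onto $E_{\theta\mu}(D)$. By Theorem \ref{T-spec}, the projected system satisfies the hypothesis of Lemma \ref{L-LR} for all $\la>0$, with $\gamma=1/(2-\al)$ and a uniform $C_0$. This proves (i).

For (ii), apply (i) with $\sqrt\theta$ in place of $\theta$, in time $T_1=(1-\sqrt\theta)T$. Since $L_D\ge c$, we have $\|\vp(T_1)\|\le\|\vp_0\|+C\|f\|$. Put $f=0$ afterwards. The solution then decays at rate at least $\sqrt\theta\mu$ for a time $\sqrt\theta\,T$.
\end{proof}

\subsection{Approximation of null controls}

The control in (ii) acts for a time that tends to zero as $\theta\to1$, so our bound on its norm blows up. To reach the full rate with a fixed norm, we pass the control through a filter that only delays low frequencies but suppresses the spectrum above $\theta\mu$. The filter is a Blaschke product of the type introduced by Newman \cite{Newman}.

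\begin{lemma}\label{L-filter}
Fix $t_1>0$. For $\nu>0$ put $h=\pi/(\nu t_1)$, $z_j=\nu\cosh((j-\frac12)h)$ and
\[
\mathfrak b_\nu(z)=\prod_{j\ge1}\frac{z_j-z}{z_j+z},\qquad\operatorname{Re}z\ge0.
\]
Then $|\mathfrak b_\nu|\le1$. As $\nu\to\infty$, we have $\mathfrak b_\nu(z)\to e^{-t_1z}$ for each $z$, and
\[
\sup_{\la\ge\nu}|\mathfrak b_\nu(\la)|\le\exp\Big(-\Big(\frac\pi2t_1-o(1)\Big)\nu\Big).
\]
\end{lemma}

\begin{proof}
Each factor has modulus at most one. We have $z_j\ge\nu$, and a Riemann sum gives $\sum2/z_j\to\frac{2t_1}\pi\int_0^\infty\frac{dx}{\cosh x}=t_1$. This proves the pointwise limit. For $\la=\nu\cosh x$, the identity
\[
\frac{\cosh x'-\cosh x}{\cosh x'+\cosh x}=\tanh\frac{x'-x}2\,\tanh\frac{x'+x}2
\]
gives $|\mathfrak b_\nu(\la)|=\prod_{j\in\mathbb Z}|\tanh\frac12(x-(j-\frac12)h)|$. On each side of $x$, the $n$-th nearest point $(j-\frac12)h$ lies within distance $nh$. Hence
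\[
\log|\mathfrak b_\nu(\la)|\le2\sum_{n\ge1}\log\tanh\frac{nh}2\le\frac2h\int_h^\infty\log\tanh\frac x2\,dx=-\frac{\pi^2-o(1)}{2h}.\qedhere
\]
\end{proof}

\begin{theorem}\label{T-approx}
Assume \eqref{w}. Let $D_k$ be $(r_k,R_k)$-designs with $R_k\to0$, and put $\mu_k=\mu(r_k,R_k)$. Let
\[
0<s<T,\qquad0<T'<T-\frac2\pi s.
\]
Suppose that $f$ vanishes for $t>T'$ and steers $\vp_0$ to zero at time $T'$ in $\Om$. Suppose also that $\vp_0^k\in L^2(D_k)$ and $\vp_0^k\to\vp_0$ in $L^2(\Om)$. Then there are controls $f_k\to f$ in $L^2(\om\times(0,T))$ for which the solutions in $D_k$ with data $\vp_0^k$ satisfy $\|\vp_k(T)\|\le e^{-s\mu_k}$ for large $k$.
\end{theorem}

\begin{proof}
Write $S_k(t)=e^{-tL_{D_k}}$ and $S(t)=e^{-tL_\Om}$. On $\mathcal U=L^2(0,\infty;L^2(\om))$ define
\[
\Phi_kq=\int_0^\infty S_k(t)\mathbf 1_\om q(t)\,dt,
\]
and define $\Phi$ in the same way from $S$. Lemma \ref{L-conv} and the uniform exponential decay show that $S_k(t)\to S(t)$ for $t>0$ and $\Phi_k\to\Phi$, both in norm. Let $\mathsf T_t$ be the delay by $t$ on $\mathcal U$, so that $\Phi_k\mathsf T_t=S_k(t)\Phi_k$.

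We read controls backwards in time. If $q$ is supported in $[0,T]$, the control $q(T-\cdot)$ takes a datum $v$ to $S_k(T)v+\Phi_kq$. Thus $g=f(T'-\cdot)\mathbf 1_{(0,T')}$ satisfies $S(T')\vp_0+\Phi g=0$, and $f$ on $(0,T)$ corresponds to $\mathsf T_{T-T'}g$.

Choose $T''>T'$ with $t_1:=T-T''>2s/\pi$. Then choose $\theta<1$ with $\theta T>s$ and $\frac\pi2\theta t_1>s$. Fix $\kappa\in(0,1)$. Constants $C$ below do not depend on $k$ or $\kappa$.

\emph{Step 1: removing the low modes.} The range of $\Phi$ is dense. Indeed, if $\Phi^*v=0$, then $S(t)v=0$ on $\om$ for all $t>0$. Observability in $\Om$ gives $S(1)v=0$, so $v=0$. Choose $g^*$ with $\|\Phi g^*-\vp_0\|\le\kappa$, and put $q=\mathsf T_{T''-T'}g+\mathsf T_{T''}g^*$. Then $\Phi_kq=S_k(T''-T')x_k$, where
\[
x_k=\Phi_kg+S_k(T')\Phi_kg^*\longrightarrow S(T')(\Phi g^*-\vp_0).
\]
Apply Theorem \ref{T-control}(i) to $x_k$ in time $T''-T'$, and add the reversed control to $q$. We obtain $q_k\in\mathcal U$ with
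\[
\limsup_k\|q_k-q\|\le C\kappa,\qquad\Phi_kq_k\perp E_{\theta\mu_k}(D_k).
\]

\emph{Step 2: filtering.} Let $\mathsf F_k$ multiply Laplace transforms by $\mathfrak b_{\theta\mu_k}$. Note that $\mu_k\to\infty$. By Lemma \ref{L-filter} and the Paley--Wiener and Plancherel theorems, $\mathsf F_k$ is a contraction on $\mathcal U$ and $\mathsf F_k\to\mathsf T_{t_1}$ strongly.

If $L_{D_k}\phi=\la\phi$, then $(\Phi_kv,\phi)=(\hat v(\la),\phi)_{L^2(\om)}$, where $\hat v$ is the Laplace transform of $v\in\mathcal U$. Hence $\Phi_k\mathsf F_k=\mathfrak b_{\theta\mu_k}(L_{D_k})\Phi_k$. Step 1 and Lemma \ref{L-filter} give
\begin{equation}\label{small}
\|\Phi_k\mathsf F_kq_k\|=o(e^{-s\mu_k}).
\end{equation}

\emph{Step 3: restoring the initial datum.} Write $\mathsf F_kq_k=g_k+\mathsf T_Tg_k^*$, with $g_k$ supported in $[0,T]$. Since $\mathsf T_{t_1}q=\mathsf T_{T-T'}g+\mathsf T_Tg^*$,
\[
\limsup_k\big(\|g_k-\mathsf T_{T-T'}g\|+\|g_k^*-g^*\|\big)\le C\kappa.
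\]
The control $g_k(T-\cdot)$ takes the datum $\Phi_kg_k^*$ to the state $\Phi_k\mathsf F_kq_k$ of \eqref{small}. Moreover $\limsup_k\|\vp_0^k-\Phi_kg_k^*\|\le C\kappa$. Add the control that Theorem \ref{T-control}(ii) provides for this difference. Since $\theta T>s$, the resulting control $f_k$ satisfies
\[
\|\vp_k(T)\|=o(e^{-s\mu_k}),\qquad\limsup_k\|f_k-f\|\le C\kappa.
\]
A diagonal choice with $\kappa\to0$ completes the proof.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{T-rate}
Assume \eqref{w}. For every $T>0$ and every $\Lambda>\mathcal C(\Om,(1-\frac2\pi)T)$,
\[
\sup_{D\in\mathcal D_k}\mathcal R(D,T,\Lambda)=\exp\big(-(\pi^2+o(1))\,T\,k^{4-\al}\big)\qquad\text{as }k\to\infty.
\]
The same formula holds for the supremum over all $(\frac1{k+1},\frac1k)$-designs.
\end{theorem}

\begin{proof}
Put $\mu_k=\mu(\frac1{k+1},\frac1k)$. By Theorem \ref{T-sharp}(ii), the supremum over $\mathcal D_k$ is at least $e^{-\mu_kT}$ for large $k$. In view of \eqref{mu}, it remains to show that, for each $s\in(0,T)$ and all large $k$, every design satisfies $\mathcal R\le e^{-s\mu_k}$.

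Suppose not. Along a subsequence, there are designs $D_k$ and data with $\|\vp_0^k\|\le1$ for which no control of norm at most $\Lambda$ gives $\|\vp_k(T)\|\le e^{-s\mu_k}$. We may assume that $\vp_0^k\rightharpoonup\vp_0$. Put $T'=(1-\frac2\pi)T$, and choose $t_0>0$ with
\[
s<T-t_0,\qquad T'<T-t_0-\frac2\pi s.
\]
Since $S_k(t_0)$ converges in norm to the compact operator $S(t_0)$, we have $S_k(t_0)\vp_0^k\to S(t_0)\vp_0$ strongly. The limit has norm at most one. So it is steered to zero in $\Om$, in time $T'$, by a control of norm less than $\Lambda$. Use no control on $(0,t_0)$ and apply Theorem \ref{T-approx} on $(t_0,T)$. For large $k$ this gives controls of norm less than $\Lambda$ with $\|\vp_k(T)\|\le e^{-s\mu_k}$, a contradiction.
\end{proof}

\section{Concluding Remarks}\label{S6}

For the weights \eqref{w} and $N\ge2$, a uniform observability inequality like the one-dimensional one of \cite{GYZ} cannot hold for all admissible designs. The approximation is nevertheless reliable for control along every sequence of designs, and the first eigenvalue of the shell gives both its frequency range and its worst-case accuracy. We have not decided the endpoint $\theta=1$ in Theorem \ref{T-spec}. Nor do we know whether \eqref{main} holds for every $\Lambda>\mathcal C(\Om,T)$, that is, whether the delay $2s/\pi$ in Theorem \ref{T-approx} can be removed. General matrices comparable to $wI$, and degeneracy on only part of a boundary component, are not covered by our proofs.

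\begin{thebibliography}{99}

\bibitem{ACF} F. Alabau-Boussouira, P. Cannarsa and G. Fragnelli, Carleman estimates for degenerate parabolic operators with applications to null controllability, \emph{J. Evol. Equ.}, 6 (2006), 161--204.

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, \emph{J. Eur. Math. Soc.}, 16 (2014), 2433--2475.

\bibitem{Beale} J. T. Beale, Scattering frequencies of resonators, \emph{Comm. Pure Appl. Math.}, 26 (1973), 549--563.

\bibitem{BHL} F. Boyer, F. Hubert and J. Le Rousseau, Discrete Carleman estimates for elliptic operators and uniform controllability of semi-discretized parabolic equations, \emph{J. Math. Pures Appl.}, 93 (2010), 240--276.

\bibitem{CMV} P. Cannarsa, P. Martinez and J. Vancostenoble, Global Carleman estimates for degenerate parabolic operators with applications, \emph{Mem. Amer. Math. Soc.}, 239 (2016), no. 1133.

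\bibitem{CM} S. N. Chandler-Wilde and P. Monk, Existence, uniqueness, and variational methods for scattering by unbounded rough surfaces, \emph{SIAM J. Math. Anal.}, 37 (2005), 598--618.

\bibitem{DS} K. Datchev and J. Shapiro, Semiclassical estimates for scattering on the real line, \emph{Comm. Math. Phys.}, 376 (2020), 2301--2308.

\bibitem{FKS} E. Fabes, C. Kenig and R. Serapioni, The local regularity of solutions of degenerate elliptic equations, \emph{Comm. Partial Differential Equations}, 7 (1982), 77--116.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GYZ} B.-Z. Guo, D.-H. Yang and J. Zhong, A shape design approximation for degenerate partial differential equations and its application, arXiv:2605.02783.

\bibitem{JL} D. Jerison and G. Lebeau, Nodal sets of sums of eigenfunctions, in \emph{Harmonic Analysis and Partial Differential Equations}, University of Chicago Press, 1999, 223--239.

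\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations}, 20 (1995), 335--356.

\bibitem{LL} J. Le Rousseau and G. Lebeau, On Carleman estimates for elliptic and parabolic operators. Applications to unique continuation and control of parabolic equations, \emph{ESAIM Control Optim. Calc. Var.}, 18 (2012), 712--747.

\bibitem{Miller} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, \emph{Discrete Contin. Dyn. Syst. Ser. B}, 14 (2010), 1465--1485.

\bibitem{Mosco} U. Mosco, Convergence of convex sets and of solutions of variational inequalities, \emph{Adv. Math.}, 3 (1969), 510--585.

\bibitem{NTTV} I. Naki\'c, M. T\"aufer, M. Tautenhahn and I. Veseli\'c, Sharp estimates and homogenization of the control cost of the heat equation on large domains, \emph{ESAIM Control Optim. Calc. Var.}, 26 (2020), no. 54; arXiv:1810.10975.

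\bibitem{Newman} D. J. Newman, Rational approximation to $|x|$, \emph{Michigan Math. J.}, 11 (1964), 11--14.

\bibitem{YGSZ} D.-H. Yang, M. Gu, G. Shokor and Y. Zhou, A class of degenerate parabolic equations with mixed Dirichlet--Neumann boundary conditions and applications, arXiv:2611.36971.

\bibitem{YGZ} D.-H. Yang, M. Gu and Y. Zhou, Null controllability of a class of fully degenerate parabolic equations on the cube, arXiv:2611.38600.

\bibitem{YG} D.-H. Yang and B.-Z. Guo, Shape design for degenerate parabolic equations with degenerate boundaries and its application to boundary observability, arXiv:2605.19599.

\bibitem{YZ} D.-H. Yang and J. Zhong, Shape design for a class of degenerate parabolic equations with boundary point degeneracy and its application to boundary observability, arXiv:2603.25028.

\bibitem{Sharp} \emph{Sharp spectral inequalities on measurable sets for boundary-degenerate elliptic operators and their applications}, preprint, arXiv:2612.46579.

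\end{thebibliography}

\end{document}
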